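# Flow Level QoE and Flow Size Variability: A Convex Order Theorem for Monotone Insensitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a processor sharing network, the number of flows and the mean download time can be insensitive to the distribution of flow sizes. The Quality of Experience (QoE) of a video depends on the whole throughput path and has no such property. We determine the direction of this dependence. We consider stable insensitive networks with Poisson arrivals and no admission control, in which a new flow never raises the rate of another. We prove that if the flow sizes increase in the convex order, then the stall time and the prefetching delay of any given video increase in the increasing convex order. The sizes need only have finite means, and the video may have a variable bit rate. The same argument orders the sojourn time of a typical flow in the convex order, in particular in the M/G/1 processor sharing queue, and the population process in the supermodular order. The convex order is also necessary for the stall times to be ordered at all loads, video sizes and start-up delays. In an underloaded cell of constant capacity with admission control, the comparison of mean stall times holds up to an error that is exponentially small in the admission limit. With other rates, admission control can reverse it.

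## I. Introduction

The dimensioning of telephone and data networks rests on insensitivity. The blocking rate of calls and the mean download time of elastic flows can be computed from the traffic intensity alone. An operator may therefore assume exponential flow sizes and still obtain the correct answer.

Streaming does not offer this convenience. A video freezes when its download falls behind its playback, and this depends on how long the congested periods last. Xu, Elayoubi, Altman, El-Azouzi and Yu [1] identified the arrivals and departures of flows as the main cause of starvation. They computed the QoE of a tagged video when video durations are exponential, and presented this as a first step towards general distributions. Later measurements found that viewing times are far more variable. They fit a mixture of two exponentials with means of 94 s and 1143 s [2].

Two questions follow. First, at a given traffic intensity, in which direction does the size distribution move the QoE? Variability could plausibly help, since most competing flows become short. It could also hurt, since a few become very long. Second, what does a calculation with one distribution guarantee about another?

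This paper answers both questions for a broad class of insensitive networks, without computing the QoE for any particular distribution.

### A. Related Literature

The flow level models in [1], [2] solve differential equations over a Markov chain. Each additional phase of the size distribution adds a dimension to the chain. The method evaluates one distribution at a time and gives no general comparison. In [2], the download time is used as a proxy for the total stall time, which was considered too difficult to model.

The theory of insensitivity [3]–[5] describes the network at a single instant. It does not compare the laws of paths. For the first-come-first-served queue, Stoyan's classical theorem states that waiting times increase in the increasing convex order when service times increase in the convex order [6]. Its proof uses the convexity of Lindley's recursion. That route is closed under processor sharing. There, a single competing flow delays the tagged flow by an amount that is *concave* in the competitor's size.

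For the M/G/1 processor sharing queue, the transform and the variance of the conditional sojourn time are known [7], and its tail is studied in [8]. Such formulas allow particular quantities, such as variances, to be compared. Cheung, van den Berg and Boucherie [9] gave insensitive bounds on all moments of the conditional sojourn time. Brandt and Brandt [10] obtained tight insensitive upper bounds for state-dependent processor sharing. The closest comparison of paths that we know is due to Vanichpun and Makowski [11], who used supermodular ordering for M/G/∞ traffic, where the flows do not interact. We know of no earlier convex order theorem for sojourn times or stall times when flows share capacity.

Our proof uses several known tools: time reversal [3], the coupling of monotone networks [12], and the perturbation formula for Poisson processes [13, Ch. 19]. Measuring time by the service of the tagged flow is also classical [7], [10].

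### B. Main Contributions and Organization

The key step is to show that the expected harm done to a video by one additional flow, integrated over the position of that flow in time, is convex in its size. To see this, we observe the network from the middle of the additional flow. Lengthening its end perturbs only the future, and lengthening its beginning perturbs only the past. The two perturbations reinforce each other.

The contributions are as follows. The first three concern stable monotone insensitive networks with Poisson arrivals and no admission control.

1. We compare the whole delivery curve of a tagged flow under the convex order of flow sizes (Theorem 1), and likewise the population process (Theorem 2).
2. We deduce that the stall time and prefetching delay of a given video, and the download time of a typical flow, are ordered (Corollaries 1 and 2). In particular, the exponential model gives a lower bound on the mean stall time under hyper-exponential traffic.
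3. We identify the best and worst cases for constant bit-rate video (Corollary 3). We show that the convex order cannot be weakened, and that starvation probabilities are not ordered pointwise (Proposition 1).
4. For a cell with admission control, we bound the error of the comparison when the capacity is constant and exceeds the load (Proposition 2). We also give a cell where the comparison is reversed (Proposition 3).

Section II describes the model. Section III proves the comparison theorems, and Section IV applies them to QoE. Section V treats admission control, and Section VI concludes. Technical lemmas are proved in the Appendix.

## II. Problem Description and Model

### A. Network Description

There are $I$ classes of flows. Class $i$ flows arrive as a Poisson process of rate $\lambda_i>0$. Their sizes have a law $G_i$ on $[0,\infty)$ with mean $m_i\in(0,\infty)$. All arrival processes and sizes are independent. Let $\rho_i=\lambda_im_i$. When the numbers of flows are $n=(n_1,\dots,n_I)$, each class $i$ flow is served at rate $r_i(n)$. We write $e_i$ for the $i$th unit vector.

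Except in Section V, every flow is admitted and the following assumptions hold.

- **Balance:** there is a function $\Psi>0$ such that
$$r_i(n)=\Psi(n-e_i)/\Psi(n),\qquad n_i\ge1. \tag{1}$$
This is the usual condition for insensitivity [4].
- **Monotonicity:** a new flow never speeds up another, that is,
$$r_i(n+e_j)\le r_i(n)\qquad\text{for all } i,j \text{ and } n_i\ge 1. \tag{2}$$
- **Stability:** the series $Z(\rho)=\sum_n\Psi(n)\prod_i\rho_i^{n_i}/n_i!$ converges at $(1+\varepsilon)\rho$ for some $\varepsilon>0$.

In the stationary regime, the population $N(t)$ has the law
$$\pi(n)=\frac{\Psi(n)}{Z(\rho)}\prod_i\frac{\rho_i^{n_i}}{n_i!}.$$
Given the population, the residual sizes are independent, with density $(1-G_i(u))/m_i$ in class $i$ [5].

**Example 1 (wireless cell).** Let $r_i(n)=C_i\,g(|n|)/|n|$, where $|n|=\sum_in_i$. Here $C_i$ is the peak rate of class $i$, and the scheduling gain $g$ is positive and nondecreasing, with $g(k)/k$ nonincreasing. Then (2) holds, and so does (1) with $\Psi(n)=\prod_iC_i^{-n_i}\prod_{k\le|n|}k/g(k)$. The cell is stable if $\sum_i\rho_i/C_i<\sup g$. In the fluid model of opportunistic scheduling in [1], $g(k)$ is the expected maximum of $k$ i.i.d. slot rates. This is concave with $g(0)=0$, so it qualifies. We call the case of one class with $r(k)=C/k$ the *static cell*. It is the M/G/1 processor sharing queue.

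**Example 2 (several bottlenecks).** Suppose that each set $A$ of classes has capacity $C(A)$, where $C$ is nondecreasing and submodular and $C(\emptyset)=0$. Tree networks are of this type. Balanced fairness satisfies (1) and $\sum_in_ir_i(n)=C(\{i:n_i>0\})$. It is stable if $\sum_{i\in A}\rho_i<C(A)$ for all nonempty $A$ [14]. Its monotonicity is due to Shah and de Veciana [15], and Appendix D gives a short proof.

### B. QoE Metrics

A tagged video of class 1 and size $L$ joins the stationary network at time 0. Its playout buffer is unlimited. Let $V(x)$ be the time at which it has received $x$ bits. We call $V$ the *delivery curve*.

Let $D(x)$ be the playing time of the first $x$ bits. Any continuous nondecreasing $D$ with $D(0)=0$ is allowed, which covers variable bit-rate (VBR) video. Constant bit-rate (CBR) video has $D(x)=x/R$. For $0\le q\le L$, define
$$M_q=\max_{q\le x\le L}\{V(x)-V(q)-D(x)\},\qquad M=M_0. \tag{3}$$

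- **Starvation probability:** with a start-up delay $d\ge0$, bit $x$ is due at time $d+D(x)$. The starvation probability is $P_s(d)=\mathbb P\{M>d\}$.
- **Stall time:** if the player waits only as long as necessary, the picture is frozen for a total time $(M-d)^+$.
- **Prefetching:** if playback starts once $q$ bits are buffered, as in [1], the prefetching delay is $V(q)$ and the stall time is $M_q^+$.
- **Number of starvations:** if the start-up delay is $d$ and each starvation causes a pause of length $\delta$, there are $\lceil (M-d)^+/\delta\rceil$ starvations.

We write $X\le_{cx}X'$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(X')$ for all convex $\varphi$, and $X\le_{icx}X'$ if this holds for all nondecreasing convex $\varphi$. For integrable variables, the second relation is equivalent to $\mathbb E(X-d)^+\le\mathbb E(X'-d)^+$ for all real $d$. The first is the second together with equality of means [6].

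## III. Comparison of Flow Size Distributions

In this section we compare two networks with the same $\lambda_i$ and $r_i$, and with size laws $G_i$ and $G_i'$. Primes refer to the second network.

### A. The Main Theorem

A *delay cost* is a measurable real function $F$ of a continuous curve $v$ on $[0,L]$ such that
$$F(v+\text{const})=F(v),\qquad F(v\vee w)+F(v\wedge w)\le F(v)+F(w), \tag{4}$$
and $|F(v)|\le c(1+\max v-\min v)^p$ for some $c$ and some integer $p$. Here $\vee$ and $\wedge$ are the pointwise maximum and minimum. Condition (4) is the path version of multimodularity [16]. Section IV shows that the stall time is a delay cost.

**Theorem 1.** *Assume balance, monotonicity and stability, with Poisson arrivals and no admission control. If $G_i\le_{cx}G_i'$ for every $i$, then for every $L$ and every delay cost $F$,*
$$\mathbb E F(V)\le\mathbb E F(V').$$

The next three subsections give the proof.

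### B. Particle Model of Flow Dynamics

We represent a flow by a particle $(i,s,y)$ with class $i$, size $s$ and position $y\in\mathbb R$. The particle is *active* when it lies in its *zone* $[0,s)$. Active particles move at speed $r_i(n)$, where $n$ counts the active particles. All others move at speed 1. Thus a particle at $y<0$ is a flow that will arrive after a time $|y|$, and a particle at $y\ge s$ is a flow that has left.

Let $\eta$ be a Poisson process of particles whose intensity $\nu$ is $\lambda_iG_i(ds)\,dy$ on class $i$. We write $P$ and $E$ for its law and expectation. Only finitely many particles can be active in a bounded time interval. The motion is therefore well defined and deterministic, both forwards and backwards in time.

The counts $n_i(\eta)$ are independent Poisson variables with means $\rho_i$. For every $k\in\mathbb Z_+^I$, stability gives
$$E\Psi(n(\eta)+k)=e^{-\sum_i\rho_i}\,\partial^kZ(\rho)<\infty. \tag{5}$$
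These numbers depend on the size laws only through their means. We normalize $\Psi$ so that $E\Psi(n(\eta))=1$. Under the measure $\Psi(n(\eta))P(d\eta)$, the active particles have the stationary law of Section II-A, and the particles at $y<0$ form independent Poisson arrivals.

We may add finitely many *extra particles*, each with a class and a zone. The zone is an interval $[\alpha,\beta)$, the whole line, or the empty set. We call a particle *permanent* in the second case and a *clock* in the third. The tagged video is a permanent particle, since its motion beyond $L$ is irrelevant.

Let $n^{-a}$ count the active particles other than $a$, and let $v_a$ be the speed of $a$. Whether or not $a$ is active, (1) gives
$$\Psi(n)\,v_a=\Psi(n^{-a}). \tag{6}$$
The right side does not depend on the position of $a$. This leads to a conservation law. Write $z_a$ for the position of an extra particle $a$. On the *section* $\{z_a=u\}$, define the measure
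$$\mu_{a,u}=\Psi(n^{-a})\,P(d\eta)\prod_{b\ne a}dz_b ,$$
where the product is over the other extra particles.

**Lemma 1.** *Take two distinct sections $\{z_a=u\}$ and $\{z_b=w\}$, where $a=b$ is allowed. Let $\mathcal A$ be the states of the first whose forward motion reaches the second. Let $\mathcal B$ be the states of the second whose backward motion reaches the first. The motion carries $\mu_{a,u}$ on $\mathcal A$ to $\mu_{b,w}$ on $\mathcal B$.*

**Lemma 2.** *Add $k\in\mathbb Z_+^I$ permanent flows, and let $V_k$ be the resulting delivery curve. For almost every $\eta$, the tagged particle travels an infinite distance in both time directions. Under the weight $\Psi(n(\eta)+k)$, the curve $V_k$ has stationary increments. For integers $p\ge1$,*
$$E\big[\Psi(n(\eta)+k)\,V_k(L)^p\big]\le L^p\,E\Psi(n(\eta)+k+pe_1), \tag{7}$$
*with equality when $p=1$.*

**Lemma 3.** *Modify a state by adding flows, increasing remaining sizes, or making flows permanent. At all later times, every flow active in the original system is active in the modified system, at a rate that is no higher. The same holds for the backward motion, where the remaining size of an active particle is its distance to the left end of its zone.*

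These lemmas are proved in Appendices A and B.

### C. Marginal Cost of One Flow

It suffices to change the law of one class $j$ at a time. Let $G^\tau=(1-\tau)G_j+\tau G_j'$, and let $E_\tau$ be the corresponding expectation over $\eta$. Start the tagged particle at position 0 and put
$$f(\eta)=\Psi(n(\eta))\,F(V).$$
Theorem 1 asserts that $E_0f\le E_1f$. Define the marginal cost of a flow of size $s$ by
$$H_\tau(s)=\int_{\mathbb R}E_\tau\big[f(\eta+\delta_{(j,s,y)})-f(\eta)\big]\,dy. \tag{8}$$

**Lemma 4.** *The integral (8) converges absolutely, and $|H_\tau(s)|\le c(1+s)$ with $c$ independent of $\tau$. Moreover,*
$$E_1f-E_0f=\lambda_j\int_0^1\!\int H_\tau(s)\,(G_j'-G_j)(ds)\,d\tau. \tag{9}$$

The proof is in Appendix C. By (9) and $G_j\le_{cx}G_j'$, Theorem 1 follows once we show that $H_\tau$ is convex.

### D. Convexity of the Marginal Cost

**Lemma 5.** *For every $\tau$, the function $H_\tau$ is convex on $[0,\infty)$.*

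**Proof:** Fix $\tau$ and drop it from the notation. Fix $s\ge0$ and $h>0$. We use two extra particles. The first is the tagged particle, with position $x$. The second is a *probe* of class $j$, with position $y$ and zone $[\alpha,\beta)$, where
$$\alpha\in\{0,-h\},\qquad\beta\in\{s,s+h\}.$$
For a quantity $X$ that depends on the zone, let
$$\Delta X=X_{-h,s+h}-X_{-h,s}-X_{0,s+h}+X_{0,s}.$$
Start the tagged particle at 0 and the probe at $y$, and define
$$Q_{\alpha,\beta}(y)=E\big[\Psi\big(n(\eta)+e_j\mathbf 1\{\alpha\le y<\beta\}\big)F(V)\big]. \tag{10}$$
This equals $Ef(\eta+\delta_{(j,\beta-\alpha,y-\alpha)})$. Therefore
$$H(s+2h)-2H(s+h)+H(s)=\int\Delta Q(y)\,dy. \tag{11}$$

*Step 1: Only probes that pass the origin contribute.* Let $\mathcal C$ be the event that the probe is at position 0 at some time in $(0,V(L))$. Let $Q^{\mathcal C}$ be the expectation (10) restricted to $\mathcal C$.

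If $y\ge0$, then $\mathcal C$ is empty, and $Q(y)$ does not depend on $\alpha$. If $y<0$, neither the weight in (10) nor the motion until the probe reaches 0 depends on $\beta$. Hence the complement of $\mathcal C$, and the delivery curve on that event, do not depend on $\beta$. In both cases,
$$\Delta Q(y)=\Delta Q^{\mathcal C}(y). \tag{12}$$

*Step 2: Move the time origin to the passage.* The integral $\int Q^{\mathcal C}(y)\,dy$ is the integral of $F(V)$ over $\mathcal C$ for the measure of the section $\{x=0\}$. It converges absolutely by the bounds in Appendix C. We apply Lemma 1 to the sections $\{x=0\}$ and $\{y=0\}$.

The image of $\mathcal C$ consists of the states with $y=0$ and $0<x<L$ whose backward motion reaches $x=0$. By Lemma 3, the tagged particle moves at least as fast as it would if the probe were permanent. By Lemma 2, the condition on the backward motion therefore holds almost everywhere.

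For the motion through the state $(\eta,x,y=0)$, let $V^x_{\alpha,\beta}(u)$ be the time at which the tagged particle is at $u\in[0,L]$. This time is negative when $u<x$. Since $F$ ignores additive constants, Lemma 1 gives
$$\int Q^{\mathcal C}_{\alpha,\beta}(y)\,dy=\int_0^LE\big[\Psi(n(\eta)+e_1)\,F(V^x_{\alpha,\beta})\big]\,dx. \tag{13}$$
The measure on the right is the same for all four zones. We can thus compare the four systems at fixed $(\eta,x)$.

*Step 3: Separate the past from the future.* For $u>x$, the value $V^x_{\alpha,\beta}(u)$ comes from the forward motion and does not depend on $\alpha$. By Lemma 3, it is at least as large for $\beta=s+h$ as for $\beta=s$.

For $u<x$, the value comes from the backward motion and does not depend on $\beta$. By Lemma 3, the backward journey from $x$ to $u$ takes at least as long for $\alpha=-h$ as for $\alpha=0$. So the value for $\alpha=-h$ is at most that for $\alpha=0$. Consequently,
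$$V^x_{-h,s+h}\vee V^x_{0,s}=V^x_{0,s+h},\qquad V^x_{-h,s+h}\wedge V^x_{0,s}=V^x_{-h,s}.$$
By (4), $\Delta F(V^x)\ge0$.

Equations (11)–(13) now give $H(s+2h)-2H(s+h)+H(s)\ge0$. A locally bounded midpoint convex function is convex. This proves Lemma 5, and with it Theorem 1. ∎

### E. The Population Process

Insensitivity says that the law of $N(t)$ does not depend on the size distributions. The next theorem describes how the joint laws depend on them. A function is *supermodular* if it satisfies the inequality in (4) in the opposite direction.

**Theorem 2.** *Under the assumptions of Theorem 1, let $N$ and $N'$ be the stationary population processes. For all times $t_1<\dots<t_k$ and every bounded supermodular $F$ on $(\mathbb Z_+^I)^k$,*
$$\mathbb EF(N(t_1),\dots,N(t_k))\le\mathbb EF(N'(t_1),\dots,N'(t_k)).$$

**Proof:** By stationarity, assume $0<t_1<\dots<t_k<L$. Replace the tagged particle by a clock, and replace $F(V)$ by $F(N(t_1),\dots,N(t_k))$. The population includes the probe while it is active. The proof of Lemma 4 applies with $V^*=L$, and Steps 1 and 2 are unchanged.

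In Step 3, take $x$ different from all $t_l$. Let $N^x_{\alpha,\beta}$ be the vector of populations at the clock readings $t_1,\dots,t_k$. By Lemma 3, its entries after $x$ depend only on $\beta$ and are nondecreasing in $\beta$. Its entries before $x$ depend only on $\alpha$ and are nonincreasing in $\alpha$. Hence
$$N^x_{-h,s}\vee N^x_{0,s+h}=N^x_{-h,s+h},\qquad N^x_{-h,s}\wedge N^x_{0,s+h}=N^x_{0,s}.$$
Supermodularity gives $\Delta F\ge0$, and we conclude as before. ∎

For instance, truncation shows that every covariance $\mathrm{Cov}(N_i(0),N_j(t))$ is nondecreasing in the convex order of the size law of every class.

## IV. QoE of CBR and VBR Streaming

### A. Stall Time and Number of Starvations

**Corollary 1.** *Under the assumptions of Theorem 1, for every video $(L,D)$ and every threshold $q$,*
$$M_q\le_{icx}M_q',\qquad V(q)\le_{cx}V'(q).$$
*In particular, for every start-up delay $d$,*
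$$\mathbb E(M-d)^+=\int_d^\infty P_s(u)\,du\ \le\ \int_d^\infty P_s'(u)\,du=\mathbb E(M'-d)^+. \tag{14}$$

**Proof:** Let $a(v)=\max_{[q,L]}(v-D)$. For real $d$, put $F(v)=(a(v)-v(q)-d)^+$. We have
$$a(v\vee w)=a(v)\vee a(w),\qquad a(v\wedge w)\le a(v)\wedge a(w).$$
The function $(a,b)\mapsto(a-b-d)^+$ is submodular on $\mathbb R^2$ and nondecreasing in $a$. So $F$ satisfies (4) and is a delay cost. This gives the first relation. The second follows from the delay costs $(v(q)-v(0)-d)^+$ and $\pm(v(q)-v(0))$. ∎

The mean, the higher moments and the positive exponential moments of the stall time are thus all ordered. The same holds for a random video, chosen independently of the network with the same law in both systems.

The number of starvations lies between $(M-d)^+/\delta$ and $(M-d)^+/\delta+1$, so its mean is ordered to within one starvation. If the start-up delay is uniform on $[d,d+\delta]$, the number is ordered exactly in $\le_{icx}$. Indeed, the conditional mean of $\varphi(\text{number})$ given $M$ is then $\tilde\varphi((M-d)^+/\delta)$, where $\tilde\varphi$ interpolates $\varphi$ linearly between the integers.

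**Remark:** The conclusion of [1] proposes three extensions: hyper-exponential durations, heterogeneous channels, and mixed data and video traffic. In the cell of Example 1, dividing class $i$ sizes by $C_i$ merges all classes into one. If each class is exponential or hyper-exponential, the merged law is a mixture of exponentials. By Jensen's inequality, it dominates the exponential law of the same mean in $\le_{cx}$. Without admission control, the single-class exponential model with the same arrival rate and load therefore gives a lower bound on the mean stall time of a given video in all three cases.

### B. Download Time of a Typical Flow

For the download time, the size of the tagged flow may change together with those of the others. This gives the processor sharing counterpart of Stoyan's theorem.

**Corollary 2.** *Under the assumptions of Theorem 1, the stationary sojourn times $T$ and $T'$ of the flows of any class satisfy $T\le_{cx}T'$. In particular, this holds in the M/G/1 processor sharing queue.*

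**Proof:** Take the class to be 1. Then $T=V(S)$ and $T'=V'(S')$, where $S\sim G_1$ and $S'\sim G_1'$ are independent of the curves. The means are equal by (7) with $p=1$.

Let $\psi(x)=\mathbb E(V'(x)-d)^+$. Denote by $X_1,X_2,X_3\ge0$ the increments of $V'$ over consecutive intervals of lengths $h,x,h$. For convex $\varphi$,
$$\varphi(X_1+X_2+X_3)+\varphi(X_2)\ge\varphi(X_1+X_2)+\varphi(X_2+X_3).$$
Since the increments are stationary, $\psi(x+2h)+\psi(x)\ge2\psi(x+h)$. As $\psi$ is locally bounded, it is convex. Corollary 1 and $S\le_{cx}S'$ now give
$$\mathbb E(T-d)^+\le\mathbb E\psi(S)\le\mathbb E\psi(S')=\mathbb E(T'-d)^+.\qquad∎$$

### C. Best and Worst Distributions

For $\gamma>1$, the *$\gamma$-stretch* of a size law multiplies the size by $\gamma$ with probability $1/\gamma$ and sets it to zero otherwise. This is an increase in $\le_{cx}$. It describes fewer and longer flows at the same load.

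**Corollary 3.** *In the network of Section II-A, fix the arrival rates and the mean sizes. The mean stall time of any given video is smallest when the sizes in each class are constant. For a CBR video, its supremum over all size laws is*
$$\mathbb E\big(L(Y-1/R)-d\big)^+,\qquad\text{where } Y=1/r_1(N+e_1),\ N\sim\pi. \tag{15}$$

**Proof:** The first claim follows from Corollary 1, since a constant is the least element in $\le_{cx}$.

For the second, we adapt the moment bounds of [9], [10]. Write $V(x)=\int_0^xY(u)\,du$. By Lemma 2, each $Y(u)$ has the law of $Y$. Since $M\le\int_0^L(Y(u)-1/R)^+du$, Jensen's inequality gives
$$(M-d)^+\le\frac1L\int_0^L\big(L(Y(u)-1/R)-d\big)^+du.$$
So (15) is an upper bound.

A $\gamma$-stretch of all classes divides the effective arrival rates by $\gamma$ and multiplies the residual sizes by $\gamma$. As $\gamma\to\infty$, the population stays constant during the download with probability tending to one. Fatou's lemma shows that (15) is approached. ∎

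### D. Sharpness of the Comparison

**Proposition 1.** *Consider the static cell with CBR video.*

*(a) Let $C=R=1$, and let $G$ and $G'$ have the same mean $m$. Then (14) holds for all $\lambda<1/m$, all $L$ and all $d\ge0$ if and only if $G\le_{cx}G'$.*

*(b) Let $C>R$, and fix $G$, $L$ and a stable arrival rate. There is a law $G'\ge_{cx}G$ with $P_s'(0)<P_s(0)$.*

**Proof:** (a) Only the necessity remains to be shown. Here $M=V(L)-L$, whose mean does not depend on the size law. Hence (14) is equivalent to $\mathbb E\min(M,d)\ge\mathbb E\min(M',d)$.

Fix $L$ and let $\lambda\to0$. Count the other flows that are present at time 0 or arrive in $[0,2L]$. There are two or more with probability $O(\lambda^2)$, and otherwise the download ends by time $2L$. A single flow of size $S$ arriving at time $t<L$ gives $M=\min(S,L-t)$. Thus
$$\mathbb E\min(M,d)=\lambda\int_0^L\mathbb E\min(S,L-t,d)\,dt+\theta+O(\lambda^2),$$
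where $\theta\in[0,\lambda md]$ is the contribution of a flow present at time 0. Divide by $\lambda L$, let $\lambda\to0$, and then let $L\to\infty$. We obtain $\mathbb E\min(S,d)\ge\mathbb E\min(S',d)$ for every $d$. With equal means, this is $G\le_{cx}G'$.

(b) With $d=0$, the video starves whenever $Y(0)>1/R$. It also starves with positive probability after finding the cell empty, because many flows may arrive just after it. Hence $P_s(0)>\mathbb P\{Y>1/R\}$. Under the $\gamma$-stretch of $G$, the starvation probability tends to $\mathbb P\{Y>1/R\}$ as $\gamma\to\infty$. ∎

Variability can therefore make starvation less likely, although it never reduces the mean stall time. The integrals in (14) cannot be removed.

## V. Extension to Admission Control

The cell in [1] admits at most $K$ flows. Lemma 3 then fails, because one flow can block another. We consider a single class in which each of $k$ flows is served at rate $r(k)$, and we condition on the admission of the tagged video.

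We use the following result [5, Theorem 1]. Suppose that, with $n$ flows present, arrivals occur at rate $a(n)$ and a total service rate $b(n)$ is shared equally. Let a probability law $p$ satisfy $p(n+1)b(n+1)=m\,p(n)a(n)$ and $\sum_np(n)a(n)<\infty$. Then $p$, with independent residual sizes of density $(1-G)/m$, is stationary.

It follows that the admitted video finds $n$ other flows with probability
$$p(n)\propto\frac{(\lambda m)^n}{\prod_{k\le n}k\,r(k)},\qquad 0\le n\le K-1. \tag{16}$$
Let $N_K(x)$ be the number of other flows when the video has received $x$ bits. On this time scale, each flow stays for a duration equal to its size, so $b(n)=n$. New flows enter at rate $a(n)=\mathbf 1\{n<K-1\}\,\lambda/r(n+1)$. The same result shows that $N_K(\cdot)$ is stationary with the law (16).

**Proposition 2.** *In the static cell with admission limit $K$, let $\sigma=\lambda m/C<1$. If $G\le_{cx}G'$, then for every video and every $d$,*
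$$\mathbb E(M-d)^+\le\mathbb E(M'-d)^++\frac LC\cdot\frac{K\sigma^K}{1-\sigma^K}.$$

**Proof:** Fix a size law, and compare the cell with the one having $K=\infty$. The law (16) is a truncated geometric law, which is stochastically smaller than the geometric law. So the initial flows of the limited cell can be taken as a subset of those of the unlimited cell. The entry rate $\lambda(n+1)/C$ increases with $n$. Obtaining the entries of the limited cell by thinning those of the unlimited cell therefore preserves the inclusion for all $x$.

Since $V(x)=C^{-1}\int_0^x(1+N_K(u))\,du$, we obtain
$$0\le V^{(\infty)}(x)-V^{(K)}(x)\le V^{(\infty)}(L)-V^{(K)}(L).$$
The right side has mean $(L/C)K\sigma^K/(1-\sigma^K)$, whatever the size law. Imposing the limit thus lowers the mean stall time by an amount between zero and this value. Apply this to $G$ and to $G'$, and use Corollary 1 for $K=\infty$. ∎

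The next example shows that Theorem 1 does not extend to admission control in general. Constant sizes, which were the best case, can now be much worse than exponential sizes.

**Proposition 3.** *Let $K=3$, $m=1$, $r(1)=\lambda^2$ and $r(2)=r(3)=1$. Take a CBR video with $R=2$, $L=\lambda^{3/2}$ and $d=L/4$, and let $\lambda\to\infty$. With exponential sizes, $P_s(d)\to0$ and the mean stall time is $o(L)$. With constant sizes, $P_s(d)\ge1/3-o(1)$ and the mean stall time is at least $(1/12-o(1))L$.*

**Proof:** The entry rates are $a(0)=1/\lambda$ and $a(1)=\lambda$. The law (16) is proportional to $(1,1/\lambda,1/2)$ and tends to $(2/3,0,1/3)$. The slope $Y(x)$ of $V$ is $\lambda^{-2}$ when $N_K(x)=0$, and 1 otherwise. Hence $\mathbb EY\to1/3$.

*Exponential sizes.* Here $N_K$ is a reversible chain with three states. The two nonzero eigenvalues of the negative of its generator have sum $\lambda+3+1/\lambda$ and product $3+2/\lambda$. For $\lambda\ge1$, its spectral gap is therefore at least $3/(\lambda+4)$. This gives
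$$\mathrm{Var}\,V(x)\le 2L(\lambda+4)/3=o(L^2),\qquad x\le L.$$
Since $V$ is nondecreasing, it follows that $\max_{x\le L}|V(x)-x/3|/L\to0$ in probability. As $D(x)=x/2$, we get $M/L\to0$ in probability. Also $M\le L/2$, and both claims follow.

*Constant sizes.* With probability tending to $1/3$, the video finds two other flows. Their residual sizes $U_1,U_2$ are independent and uniform on $[0,1]$. Regard them as occupying two seats. Until both seats are vacant together, each seat alternates between occupations of length 1 and independent exponential vacancies of mean $1/\lambda$. Extend these two alternating sequences independently over $[0,L]$.

Each seat has at most $L+1$ vacancies in $[0,L]$. By Kolmogorov's inequality, the centered partial sums of their lengths stay within $\lambda^{-1/8}$ of zero, except with probability
$$O(L\lambda^{-2}\lambda^{1/4})=O(\lambda^{-1/4}).$$
Every vacancy of seat $l$ then lies within $\lambda^{-1/8}+1/\lambda$ of the lattice $U_l+(1+1/\lambda)\mathbb Z$. The two lattices are separated by at least $\min(|U_1-U_2|,1-|U_1-U_2|)$, which is almost surely positive.

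With conditional probability tending to one, the seats are therefore never vacant together. On that event, $V(x)=x$ and $(M-d)^+=L/4$. ∎

## VI. Conclusions and Further Extensions

In a stable monotone insensitive network with Poisson arrivals and no admission control, the size distributions leave the law of the population unchanged, but they move its temporal dependence in a definite direction. Greater variability in the convex order cannot reduce any nondecreasing convex cost of the stall time or prefetching delay of a given video, or of the download time of a typical flow. Constant sizes are the best case, and an exponential model is optimistic for hyper-exponential traffic.

**Further Extensions:** Two questions remain open here. The first is whether the error term in Proposition 2 can be removed, since the counterexample uses rates other than $C/k$. The second concerns limited playout buffers and adaptive bit rates. There the demand of a flow reacts to its own throughput history, and the identity (6) is no longer available.

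## Appendix

### A. Proof of Lemma 1

*Finite systems.* Fix finitely many particles with their classes and zones, and let $z$ be the vector of their positions. The endpoints of the zones and the two sections define hyperplanes $\{z_c=\text{const}\}$, which we call walls. Give each such wall the measure $\Psi(n^{-c})\,dz^{-c}$, where $dz^{-c}$ is Lebesgue measure in the other coordinates.

The walls cut the space into boxes. In each box, the velocity $v$ and the value $\Psi(n)$ are constant. By (6), the measure on a wall equals $\Psi(n)v_c\,dz^{-c}$, computed in the box on either side. Motion along $v$ from a wall of coordinate $c$ to a wall of coordinate $c'$ is an affine map with absolute Jacobian $v_c/v_{c'}$. It therefore carries the measure of the first wall to that of the second.

All coordinates increase strictly, so each wall is crossed at most once. The intersections of distinct walls are null sets within the walls, and so are their images and preimages under these affine maps. Almost every trajectory thus crosses the walls one at a time. Composing the maps proves the lemma for finite systems.

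*Poisson systems.* For $t>0$, let
$$\mathcal R_t=\{(i,s,y):-t\le y<s\},\qquad\mathcal R_t'=\{(i,s,y):0\le y<s+t\}.$$
Both sets have $\nu$-measure $\kappa(t)=\sum_i\lambda_i(t+m_i)$. A particle lies in $\mathcal R_t$ at time 0 if and only if it lies in $\mathcal R_t'$ at time $t$. The particles outside $\mathcal R_t$ stay inactive and are translated by $t$.

Now let $z$ denote the positions of the extra particles. For a finite configuration $\xi$, let $t=t(\xi,z)$ be the transit time between the two sections in the system formed by $\xi$ and the extra particles.

For a state in $\mathcal A$, exactly one finite $\xi\subset\eta$ satisfies $t<\infty$ and $\eta\cap\mathcal R_t=\xi$. Indeed, for such a $\xi$ the finite and the full systems agree up to time $t$, so $t$ must be the true transit time. A state outside $\mathcal A$ has no such $\xi$. The multivariate Mecke formula [13, Ch. 4] gives, for $g\ge0$,
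$$\int_{\mathcal A}g\,d\mu_{a,u}=\sum_{k\ge0}\frac1{k!}\int\mathbf 1\{t<\infty,\ \xi\subset\mathcal R_t\}\,e^{-\kappa(t)}\,E\,g\big(\xi\cup(\eta\setminus\mathcal R_t),z\big)\,\Psi(n^{-a})\,\nu^k(d\xi)\,dz^{-a}.$$
The same formula holds on $\mathcal B$, with $b$, $\mathcal R_t'$ and the backward transit time.

For fixed classes and sizes, the finite case carries $\Psi(n^{-a})\nu^k(d\xi)dz^{-a}$ to $\Psi(n^{-b})\nu^k(d\xi)dz^{-b}$. This map preserves $t$ and turns the condition $\xi\subset\mathcal R_t$ into $\xi\subset\mathcal R_t'$. Finally, translation by $t$ carries the law of $\eta\setminus\mathcal R_t$ to that of $\eta\setminus\mathcal R_t'$. The two expansions therefore correspond term by term. ∎

### B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2:** Adding permanent flows amounts to shifting the argument of $\Psi$. Apply Lemma 1 with $\Psi(\cdot+k+e_1)$ in place of $\Psi$, and with a clock as the only extra particle. The finite measure $\Psi(n(\eta)+k+e_1)P(d\eta)$, which is equivalent to $P$, is then invariant in time. Under it, the speed of the tagged particle is a strictly positive stationary process. By the ergodic theorem, its integral over each half-line is almost surely infinite.

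Next apply Lemma 1 with $\Psi(\cdot+k)$, and with the tagged particle as the only extra particle. Under the weight $\Psi(n(\eta)+k)$, the configuration seen by that particle has the same law at every position. Hence $V_k$ has stationary increments. Its slope at every position has the law of
$$Y_k=\frac{\Psi(n(\eta)+k+e_1)}{\Psi(n(\eta)+k)}.$$
By (2), the ratio $\Psi(n+(l+1)e_1)/\Psi(n+le_1)$ is nondecreasing in $l$. Thus
$$Y_k^p\le\frac{\Psi(n(\eta)+k+pe_1)}{\Psi(n(\eta)+k)}.$$
Jensen's inequality gives (7), and both inequalities are equalities when $p=1$. ∎

**Proof of Lemma 3:** The sets of active flows are piecewise constant. Suppose that the inclusion first fails at time $t$. Before $t$, the rates are ordered by (2). At time $t$, some flow is active in the original system and has finished in the modified one. This flow is not permanent, so it has the same arrival time in both systems. In the modified system it has received no more service and requires at least as much. This is a contradiction.

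Reflecting every zone turns the backward motion into a forward motion with the same rates. This proves the last assertion. ∎

### C. Proof of Lemma 4

Let $V^*=V_{e_j}(L)$ be the download time when one permanent flow of class $j$ is added to $\eta$. By Lemma 3, $V^*$ bounds the download time for every subconfiguration of $\eta$, with or without one more class $j$ particle. By (1) and (2), $\Psi(n)\le r_j(e_j)\Psi(n+e_j)$. Hence, for a suitable constant $c$, the variable
$$W=c\,\Psi(n(\eta)+e_j)(1+V^*)^p$$
bounds $|f(\eta)|$ and $|f(\eta+\delta_{(j,s,y)})|$. It also bounds the same quantities for the truncation $f_\Lambda(\eta)=f(\eta\cap\mathcal R_\Lambda)$. By (5) and (7),
$$\sup_\tau E_\tau[W(1+V^*)]<\infty. \tag{17}$$

An added particle has no effect unless $-V^*\le y<s$. Therefore
$$\int\big|f(\eta+\delta_{(j,s,y)})-f(\eta)\big|\,dy\le2W(s+V^*), \tag{18}$$
and the same bound holds for $f_\Lambda$. This proves the bound on $H_\tau$. It also justifies Step 2 of Lemma 5. On $\mathcal C$, the probe starts in $[-h-V^*,0)$, so the absolute integral there is at most $E_\tau[W(h+V^*)]$.

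Let $\nu_\tau$ be the intensity restricted to $\mathcal R_\Lambda$. It is affine in $\tau$, and its mass $\kappa(\Lambda)$ does not depend on $\tau$. We have
$$E_\tau f_\Lambda=e^{-\kappa(\Lambda)}\sum_{k\ge0}\frac1{k!}\int f\,d\nu_\tau^k .$$
Each term is a polynomial in $\tau$. Integrating its derivative over $[0,1]$ and summing over $k$ gives
$$E_1f_\Lambda-E_0f_\Lambda=\int_0^1\!\int E_\tau f_\Lambda(\eta+\delta_\zeta)\,(\nu_1-\nu_0)(d\zeta)\,d\tau.$$
The interchange of sum and integral is valid, because the same expression with absolute values is at most $2\kappa(\Lambda)\sup_\tau E_\tau W$.

Since $\nu_1-\nu_0$ has total mass zero, we may subtract $E_\tau f_\Lambda(\eta)$ from the integrand. This yields (9) for $f_\Lambda$. Once $\Lambda>V^*$, the truncation changes neither $f(\eta)$ nor $f(\eta+\delta_\zeta)$. By (17), (18) and the finiteness of $m_j$, dominated convergence gives (9) as $\Lambda\to\infty$. ∎

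### D. Monotonicity in Example 2

Regard the state as a finite set $X$ of flows. The total rate $\sum_{a\in X}r_a(X)$ is the capacity of the classes present, which is a submodular function of $X$. For distinct $a,b\in X$, balance gives
$$\theta_{ab}(X):=\frac{r_a(X)}{r_a(X-b)}=\frac{\Psi(X-a)\Psi(X-b)}{\Psi(X)\Psi(X-a-b)}=\frac{r_b(X)}{r_b(X-a)}.$$
We prove $\theta_{ab}(X)\le1$ by induction on $|X|$. Submodularity of the total rate reads
$$[r_a(X)-r_a(X-b)]+[r_b(X)-r_b(X-a)]+\sum_{c\ne a,b}\big[r_c(X)-r_c(X-a)-r_c(X-b)+r_c(X-a-b)\big]\le0.$$
Suppose that $\theta_{ab}(X)>1$. The first two brackets are then positive. For each other flow $c$, let
$$u=\frac{r_c(X-a)}{r_c(X-a-b)},\qquad w=\frac{r_c(X-b)}{r_c(X-a-b)}.$$
By induction, $u$, $w$ and $\theta_{ab}(X-c)$ are at most 1. Hence
$$\frac{r_c(X)}{r_c(X-a-b)}=uw\,\frac{\theta_{ab}(X)}{\theta_{ab}(X-c)}>uw.$$
The bracket of $c$ therefore exceeds $r_c(X-a-b)(1-u)(1-w)\ge0$. All the brackets are positive, which is a contradiction. ∎
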